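# Sharp Worst-Case Row-wise Error of Randomized Block Krylov Iteration at a Fixed Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Tang bounded the $\ell_{2,\infty}$ error of the randomized SVD and left open the corresponding question for Krylov methods. We determine the worst-case $\ell_{2,\infty}$ error of randomized block Krylov iteration up to a factor $n^{o(1)}$. The rank and the relative gap $\gamma$ are fixed, the block size is $n^{o(1)}$, and the depth is a multiple of $\log n$ large enough for $\ell_2$ convergence. In the worst case, row-wise accuracy $o(n^{-1/2})$ takes as many iterations as $\ell_2$ convergence takes with gap $\gamma/4$. For symmetric matrices with eigenvalue ratio below $1/2$, block Krylov iteration can therefore fail at sign recovery while the unaccelerated randomized SVD succeeds at the same depth. For a single leading eigenvector of a symmetric matrix, we prove that a polynomial loss affects every Krylov method that is driven by inner products and adapts optimally in $\ell_2$. The exponent is sharp for block size one and for block size at least $\log^3 n$. In the latter case, an extraction rule that looks at coordinates removes the loss.

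## 1 Introduction

Exact community recovery, entrywise confidence intervals and row-wise limit theorems all require control of every row of an estimated singular subspace. For delocalized singular vectors, the computational error in each row has to be small compared with $n^{-1/2}$.

Zhang and Tang [17] showed that the randomized SVD (RSVD) meets this requirement at almost no extra cost. Let $\zeta$ be the ratio of the $(k+1)$st singular value of a symmetric matrix to the $k$th. After $g$ power iterations their $\ell_2$ bound is about $\sqrt n\,\zeta^g$. Once this is small, their $\ell_{2,\infty}$ bound for delocalized singular vectors is about $\zeta^g$. Among their future directions they list $\ell_{2,\infty}$ bounds for the block Krylov method of Musco and Musco [13].

Krylov methods replace $\zeta^g$ in the $\ell_2$ bound by the smaller Chebyshev factor, so one might expect the same improvement row by row. We show that this is false, and we identify the true rate. The Rayleigh–Ritz step minimizes an error summed over $n$ eigenvectors. It may therefore leave as much error on one localized eigenvector as on all the others together.

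We obtain three different thresholds for row-wise accuracy $o(n^{-1/2})$. For one eigenvector and block size at least $\log^3 n$, they correspond to Rayleigh–Ritz, to the best $\ell_2$-adaptive rule based on inner products, and to the best vector in the Krylov space. As the gap tends to zero, the ratios of these thresholds tend to $2:\tfrac32:1$.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ are the spectral norm, the Frobenius norm and the largest row norm. "Whp" means with probability tending to one. We write $A\lessapprox B$ if, for each $\delta>0$, we have $A\le n^\delta B$ whp. We write $A\approx B$ if this holds in both directions.

Fix $k$ and $a<b<1\le L$. The class $\mathcal M(a,b)$ consists of the symmetric $n\times n$ matrices $M=\sum_j\lambda_ju_ju_j^\top$ with
$$\lambda_1,\dots,\lambda_k\in[1,L],\qquad \lambda_{k+1},\dots,\lambda_n\in[a,b].$$
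Put $U=[u_1,\dots,u_k]$ and $P_\perp=I-UU^\top$. For $X$ with orthonormal columns, define the $\ell_2$ and row-wise errors
$$S(X)=\|P_\perp X\|,\qquad R(X)=\|P_\perp X\|_{2,\infty}.$$

We say that $M$ has *bounded coherence* if $\|U\|_{2,\infty}=O(n^{-1/2})$. The distance $d_{2,\infty}(X,U)=\min_{W\in\mathbb O_k}\|X-UW\|_{2,\infty}$ of [17] agrees with $R(X)$ within a factor $1+\sqrt n\|U\|_{2,\infty}$. Under bounded coherence, all our bounds therefore apply to $d_{2,\infty}$.

### 1.2 Randomized block Krylov iteration

**Algorithm 1.** Given $M$, a block size $s\ge k$ and a depth $g$:

1. Draw an $n\times s$ matrix $G$ with iid standard normal entries.
2. Form $\mathcal K_g=\operatorname{range}[G,MG,\dots,M^gG]$.
3. Return the matrix $X$ of orthonormal Ritz vectors of $M$ on $\mathcal K_g$ for the $k$ largest Ritz values.

The *rectangular version* [13], for a matrix $N$ with $n$ rows, uses $M=NN^\top$ and $G=NG'$ with $G'$ standard Gaussian. Arithmetic is exact throughout.

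## 2 Theoretical results

Define the relative gap and the Chebyshev exponent by
$$\gamma=\frac{1-b}{b-a},\qquad \eta=2\operatorname{arsinh}\sqrt\gamma .$$
All our results assume that
$$k\le s\le n^{o(1)},\qquad \frac{\log n}{2g}\to h\in(0,\eta).\tag{2.1}$$
Thus $\sqrt n\approx e^{gh}$, and $h<\eta$ says that the classical $\ell_2$ bound $\sqrt n\,e^{-g\eta}$ decays polynomially. For $t\ge0$ put
$$V(t)=2\operatorname{arsinh}\bigl(\sqrt\gamma\cosh(t/2)\bigr),\qquad F(t)=V(t)-t.$$
The derivative $V'$ is increasing and takes values in $[0,1)$. Hence $V$ is convex and increasing, $F$ is strictly decreasing, and
$$\eta-h<F(h)<F(h/2)<F(0)=\eta .$$

**Theorem 1.** *Assume (2.1), and let $X$ be the output of Algorithm 1.*

*(a) For every sequence in $\mathcal M(a,b)$,*
$$S(X)\lessapprox e^{-g(\eta-h)},\qquad R(X)\lessapprox e^{-gF(h)}.$$

*(b) For every $\delta>0$, some sequence in $\mathcal M(a,b)$ with bounded coherence satisfies $R(X)\ge e^{-g(F(h)+\delta)}$ whp.*

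*(c) For some sequence in $\mathcal M(a,b)$ with bounded coherence, all unit vectors $x\in\mathcal K_g$ simultaneously satisfy $S(x)\gtrapprox e^{-g(\eta-h)}$ and $R(x)\gtrapprox e^{-g\eta}$.*

*Parts (a) and (b) also hold for the rectangular version, with $a=0$.*

The $\ell_2$ statements are classical in substance [8, 10, 14] and are included for comparison. The new result is the exponent $F(h)$.

**Remark 1 (Ideas behind the proof).** In the worst example, almost all trailing eigenvalues lie in a subinterval $[c,b]$, and one localized eigenvector has eigenvalue $a$. Rayleigh–Ritz effectively applies the Chebyshev polynomial of $[c,b]$, which is large at $a$. We choose $c$ so that this value is just too small to affect the optimization. To show that no spectrum is worse, we prove an extremal inequality for Christoffel–Darboux kernels (Lemma S1): growth of the kernel anywhere in $[a,b]$ forces a definite amount of extra growth at $1$.

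The equation $F(h)=h$ is equivalent to $\sinh(h/2)=\sqrt\gamma/2$. Theorem 1 therefore gives the following phase transition.

**Corollary 1 (A quarter of the gap).** *Let $\kappa_*(\gamma)=1/(4\operatorname{arsinh}\sqrt\gamma)$. Suppose that $k\le s\le n^{o(1)}$ and $g/\log n\to\kappa>\kappa_*(\gamma)$, so that $S(X)\to0$ in probability.*

- *If $\kappa>\kappa_*(\gamma/4)$, then $\sqrt n\,R(X)\to0$ in probability for every sequence in $\mathcal M(a,b)$.*
- *If $\kappa<\kappa_*(\gamma/4)$, then $\sqrt n\,R(X)\ge n^\delta$ whp for some $\delta>0$ and some sequence in $\mathcal M(a,b)$ with bounded coherence.*

### 2.1 Lower bound for basis-free methods

We now take $k=1$, in the symmetric setting, and ask whether a different rule can avoid the loss.

A method is *basis-free* if it returns a unit vector $x=\sum_{i=0}^gM^iGc_i$ whose coefficients are a measurable, possibly randomized, function of $(G^\top M^iG)_{0\le i\le2g}$. These matrices contain all inner products between computed vectors. The class includes restarted Lanczos, unpreconditioned LOBPCG, and harmonic and refined Ritz extraction, when started from $G$. Adding $o(g)$ passes does not affect (2.1).

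A method is *$\ell_2$-adaptive* if, for each $c\in[a,b)$ and each sequence in $\mathcal M(c,b)$,
$$S(x)\lessapprox e^{-g(\eta_c-h)},\qquad \eta_c=2\operatorname{arsinh}\sqrt{(1-b)/(b-c)}.$$
That is, it attains the Chebyshev rate without being told $c$. Algorithm 1 has this property by Theorem 1(a).

**Theorem 2.** *Assume (2.1) and $k=1$. For every basis-free $\ell_2$-adaptive method and every $\delta>0$, some sequence in $\mathcal M(a,b)$ with bounded coherence satisfies*
$$R(x)\ge e^{-g(F(h/2)+\delta)}\quad\text{whp}.$$
*If $s=1$, the same holds with $F(h)$ in place of $F(h/2)$.*

For a single starting vector, Rayleigh–Ritz thus has the best exponent in this class.

### 2.2 Refined extraction

For larger blocks, the bounds of Theorem 2 and Theorem 1(c) can both be attained with no knowledge of the spectrum.

**Algorithm 2.** Let $r=\lceil\sqrt g\rceil$.

1. Compute $G,MG,\dots,M^{g+r}G$, and let $\theta$ be the largest Ritz value on $\mathcal K_g$.
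2. For a real polynomial $p$, write $q(z)=(\theta-z)^rp(z)$. Among all $p$ with $\deg p\le g$ and $p(\theta)=1$, minimize within a factor 2 one of
$$\Psi_\infty(q)=\|q(M)G\|_{2,\infty},\qquad \Psi_4(q)=\Bigl(\sum_{i\le s/2}\langle q(M)Ge_{2i-1},q(M)Ge_{2i}\rangle^2\Bigr)^{1/4}.$$
3. Return $x=p(M)Ge_1/|p(M)Ge_1|$.

With $\Psi_\infty$, step 2 is a second-order cone program with $g$ free coefficients. With $\Psi_4$ the method is basis-free, and we make no claim about the cost of step 2.

**Theorem 3.** *Assume (2.1), $k=1$ and $s\ge\log^3n$. Both versions of Algorithm 2 are $\ell_2$-adaptive. For every sequence in $\mathcal M(a,b)$,*
$$R(x)\lessapprox e^{-g\eta}\ \text{ with }\Psi_\infty,\qquad R(x)\lessapprox e^{-gF(h/2)}\ \text{ with }\Psi_4 .$$

The table summarizes the case $k=1$. Its last column compares the depth needed for $R=o(n^{-1/2})$ with $\kappa_*(\gamma)\log n$, letting first $n\to\infty$ and then $\gamma\to0$.

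| Extraction rule | Worst-case exponent of $R$ | Relative depth |
|---|---|---|
| Rayleigh–Ritz | $F(h)$ | $2$ |
| Best basis-free and $\ell_2$-adaptive, $s=1$ | $F(h)$ | $2$ |
| Best basis-free and $\ell_2$-adaptive, $s\ge\log^3n$ | $F(h/2)$ | $3/2$ |
| Best unrestricted, $s\ge\log^3n$ | $F(0)$ | $1$ |

### 2.3 Comparison with existing results

The standard analyses of Lanczos and block Krylov methods [4, 8, 13, 14, 16] bound eigenvalue errors, angles or unitarily invariant norms. Through $R\le S$, the Chebyshev angle bound gives only the exponent $\eta-h$. Theorem 1(a) improves this by a power of $n$, and Theorem 1(b) rules out any further improvement by a power.

The row-wise and entrywise results that we know concern subspace iteration. Besides [17], Charisopoulos, Benson and Damle [1] give bounds under a structural condition on the trailing spectral component. Zhao [18] gives entrywise asymptotics in the number of iterations. In subspace iteration the polynomial is fixed in advance, so the effect in Remark 1 does not arise.

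Several of our tools come from earlier work:

- Sign symmetry was used to delocalize power iterates by Hardt and Roth [5].
- Chebyshev nodes are a standard source of hard Lanczos examples [10].
- Lemma S3 follows the Christoffel-function analysis of random least squares in [2].
- Algorithm 2 is in the spirit of Jia's refined Ritz vectors [6], and $\Psi_4$ is a bilinear Schatten-norm sketch as in [7, 11].
- The change of measure in Section S2.5 is Lewis's [9].

## 3 Exact recovery of two communities

Let $M=uu^\top+E$ with $u\in\{\pm n^{-1/2}\}^n$, $Eu=0$ and $\|E\|\le\zeta<1$. The signs of the exact leading eigenvector identify the two communities. We compare the signs returned by RSVD, as defined in [17], with those returned by Algorithm 1.

**Corollary 2.** *Fix $0<\zeta<1/2$ and put $\gamma=(1-\zeta)/(2\zeta)$. The interval*
$$\frac1{2\log(1/\zeta)}<\kappa<\kappa_*(\gamma/4)$$
*is nonempty. Fix $\kappa$ in it, let $g\sim\kappa\log n$, and let $s=\lceil C\log n\rceil$ for a sufficiently large constant $C$. For some sequence of matrices of the above form, RSVD recovers the communities exactly whp, while Algorithm 1 with the same $g$ and $s$ fails to do so whp.*

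For $\zeta=0.1$ the interval is approximately $(0.217,0.271)$. The RSVD output lies in $\mathcal K_g$, so the failure comes entirely from the Rayleigh–Ritz step.

---

# Supplementary File

## S1 Future directions

Our hard instances have specially constructed noise, and we do not claim that the same loss occurs for stochastic blockmodel graphs. Gaps that shrink with $n$ are not covered. Theorems 2 and 3 are proved only for $k=1$. For $2\le s<\log^3n$ they place the best basis-free $\ell_2$-adaptive exponent in $[F(h),F(h/2)]$ without determining it.

## S2 Proofs for Section 2

### S2.1 Preliminaries

Write $G^\top u_j=\omega_j\xi_j$, where the $\xi_j\sim\mathcal N(0,I_s)$ are independent. Here $\omega_j=1$, except in the rectangular version, where $\omega_j=\sqrt{\lambda_j}$. Note that $\max_j|\xi_j|\lessapprox1$. Each $x\in\mathcal K_g$ is represented by an $\mathbb R^s$-valued polynomial $p$ of degree at most $g$ through
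$$u_j^\top x=\omega_j\,\xi_j^\top p(\lambda_j).$$
Define
$$\nu=\sum_{j>k}(1-\lambda_j)\omega_j^2\delta_{\lambda_j},\qquad \|p\|_\nu^2=\int|p|^2d\nu,\qquad \|p\|_G^2=\sum_{j>k}(1-\lambda_j)\omega_j^2(\xi_j^\top p(\lambda_j))^2.$$

If $\nu$ has at most $g$ support points, a polynomial vanishing exactly on them shows that $\operatorname{range}U\subset\mathcal K_g$ almost surely. Both algorithms are then exact, so we exclude this case.

Let $P_0,\dots,P_g$ be the orthonormal polynomials of $\nu$, with positive leading coefficients, and set
$$K(y,z)=\sum_{i=0}^gP_i(y)P_i(z),\qquad p_*=\frac{K(\cdot,1)}{K(1,1)},$$
$$\varepsilon^2=\frac1{K(1,1)},\qquad \tau=\max_{j>k}\omega_j^2K(\lambda_j,\lambda_j).$$
Then $K(y,y)=\max_p|p(y)|^2/\|p\|_\nu^2$, so $\tau\le1/(1-b)$.

The polynomial $p_*$ has the least norm, namely $\varepsilon$, among those equal to 1 at 1. Comparison with the Chebyshev polynomial of $[a,b]$ gives
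$$\varepsilon\lessapprox e^{-g(\eta-h)}.\tag{S1}$$
Also, $p_*$ is orthogonal to all lower degrees for the positive measure $(1-z)\,d\nu$. Its zeros therefore lie in $[a,b]$, and $p_*\ge1$ on $[1,\infty)$.

### S2.2 Technical lemmas

**Lemma S1 (Extremal inequality).** *Fix $t>0$. Let $\nu$ be any finite positive measure on $[a,b]$ with at least $g+1$ support points, with total mass $|\nu|$ and degree-$g$ kernel $K$. Uniformly in $\nu$ and in $\mu\in[a,b]$,*
$$\frac{\min\{K(\mu,\mu),\,e^{2gt}/|\nu|\}}{K(1,1)}\le e^{-2gF(t)+o(g)}.$$

*Proof.* By scaling, assume $|\nu|=1$. Take $a'<a$ and $b<b'<1$, and let $\tilde\eta,\tilde V,\tilde F$ refer to $[a',b']$. Constants $C$ below depend only on the two intervals.

*Step 1: transfer to the circle.* Map $[a',b']$ affinely onto $[-1,1]$, with coordinate $y$. The point 1 goes to $(\rho+\rho^{-1})/2$, where $\rho=e^{-\tilde\eta}$. Lift $\nu$ through $y=(z+z^{-1})/2$ to a conjugation-invariant probability measure $\sigma$ on the unit circle. This measure has at least $2g+2$ support points. Let $\varphi_j$ be its orthonormal polynomials, which have real coefficients, and let $S_j$ be its degree-$j$ kernels.

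Every polynomial $Q$ of degree at most $2g$ can be written as
$$Q(z)=z^g\bigl(p(y)+\tfrac12(z-z^{-1})q(y)\bigr),\qquad \deg p\le g,\quad \deg q<g.$$
By symmetry, $\|Q\|_\sigma^2=\int(|p|^2+(1-y^2)|q|^2)\,d\nu$. The factor $1-y^2$ is bounded below on the support of $\nu$. If $z$ on the circle corresponds to $\mu$, the extremal characterization of the kernels gives
$$K(\mu,\mu)\le S_{2g}(z,z),\qquad \rho^{-2g}S_{2g}(\rho,\rho)\le CK(1,1).\tag{S2}$$

*Step 2: raise the degree by one.* Let $\varphi_j^*(w)=w^j\varphi_j(1/w)$. Szegő's Christoffel–Darboux identities [15, Theorem 2.2.7] read
$$(1-w\rho)S_j(w,\rho)=\varphi_j^*(w)\varphi_j^*(\rho)-w\rho\,\varphi_j(w)\varphi_j(\rho),$$
$$(1-w\rho)S_{j-1}(w,\rho)=\varphi_j^*(w)\varphi_j^*(\rho)-\varphi_j(w)\varphi_j(\rho).$$
For $j\ge1$, the second identity at $w=\rho$ shows that $\beta_j=|\varphi_j(\rho)/\varphi_j^*(\rho)|<1$. Since $|\varphi_j^*(z)|=|\varphi_j(z)|$,
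$$|S_j(z,\rho)|\le\frac{1+\rho\beta_j}{1-\beta_j}|S_{j-1}(z,\rho)|,\qquad S_j(\rho,\rho)=\frac{1-\rho^2\beta_j^2}{1-\beta_j^2}S_{j-1}(\rho,\rho).$$
Define $t_j,v_j\ge0$ by
$$e^{t_j}=\frac{(1+\beta_j)(1+\rho\beta_j)}{(1-\beta_j)(1-\rho\beta_j)},\qquad e^{v_j}=\frac{1-\rho^2\beta_j^2}{\rho(1-\beta_j^2)}.$$
Starting from $S_0=1$, we obtain
$$\frac{|S_j(z,\rho)|^2}{S_j(\rho,\rho)}\le e^{t_1+\dots+t_j},\qquad \rho^{-2g}S_{2g}(\rho,\rho)=e^{v_1+\dots+v_{2g}}.\tag{S3}$$
Direct calculation gives
$$\cosh^2\frac{t_j}2=\frac{(1+\rho\beta_j^2)^2}{(1-\beta_j^2)(1-\rho^2\beta_j^2)},\qquad \sinh^2\frac{v_j}2=\frac{(1-\rho)^2}{4\rho}\cosh^2\frac{t_j}2 .$$
Because $(1-\rho)^2/(4\rho)=\sinh^2(\tilde\eta/2)$, this says exactly that $v_j=\tilde V(t_j)$.

*Step 3: convexity.* Let $\bar t$ be the mean of $t_1,\dots,t_{2g}$. The first Christoffel–Darboux identity implies
$$|S_j(z,\rho)|\ge\frac{1-\rho}{1+\rho}|\varphi_j(z)\varphi_j^*(\rho)|,\qquad S_j(\rho,\rho)\le\frac{\varphi_j^*(\rho)^2}{1-\rho^2}.$$
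With (S3), these give $|\varphi_j(z)|^2\le Ce^{2g\bar t}$ for all $j\le2g$. By (S2), (S3) and Jensen's inequality,
$$K(\mu,\mu)\le Cg\,e^{2g\bar t},\qquad K(1,1)\ge C^{-1}e^{2g\tilde V(\bar t)}.$$
As $\tilde V$ increases and $\tilde F$ decreases, the ratio in the lemma is at most
$$Cg\,e^{-2g\tilde F(\min\{t,\bar t\})}\le Cg\,e^{-2g\tilde F(t)}.$$
Let $g\to\infty$, and then let $[a',b']$ shrink to $[a,b]$. ∎

**Lemma S2.** *The output of Algorithm 1 and its Ritz values $\theta_i\le\lambda_i$, both lists in decreasing order, satisfy $\|P_\perp X\|_F\lessapprox\varepsilon$ and $\sum_{i\le k}(\lambda_i-\theta_i)\lessapprox\varepsilon^2$.*

*Proof.* For any $n\times k$ matrix $Q$ with orthonormal columns, expansion in the eigenbasis gives
$$(1-b)\|P_\perp Q\|_F^2\le\sum_{i\le k}\lambda_i-\operatorname{tr}Q^\top MQ\le(L-a)\|P_\perp Q\|_F^2 .$$
Let $Y$ consist of the first $k$ columns of $p_*(M)G$, and let $Q$ be an orthonormal basis of its range. Then $\|P_\perp Q\|_F\le\|P_\perp Y\|_F\|(U^\top Y)^{-1}\|$. The first factor has second moment at most $k\varepsilon^2/(1-b)$. The second is $O_P(1)$, because $\omega_ip_*(\lambda_i)\ge1$ for $i\le k$. Finally, $X$ maximizes the trace within $\mathcal K_g$. ∎

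**Lemma S3.** *There is a random variable $\Delta$ with $\mathbb E\Delta^2\le Cs^2g\tau$ such that, for all $\mathbb R^s$-valued polynomials $p,q$ of degree at most $g$,*
$$|\langle p,q\rangle_G-\langle p,q\rangle_\nu|\le\Delta\|p\|_\nu\|q\|_\nu .$$

*Proof.* Put $\phi_j=\sqrt{1-\lambda_j}\,\omega_j(P_i(\lambda_j))_{i\le g}$, so that $\sum_{j>k}\phi_j\phi_j^\top=I$. In a $\nu$-orthonormal basis, the form $\langle\cdot,\cdot\rangle_G$ has matrix $H=\sum_{j>k}(\xi_j\otimes\phi_j)(\xi_j\otimes\phi_j)^\top$, whose mean is $I$. Take $\Delta=\|H-I\|_F$. By independence,
$$\mathbb E\Delta^2\le s(s+2)\sum_{j>k}|\phi_j|^4\le Cs^2g\tau.\qquad∎$$

**Lemma S4.** *For a deterministic index set $J$ and deterministic unit vectors $v_1,\dots,v_n$, the output of Algorithm 1 satisfies*
$$\max_i\Bigl|\sum_{j\in J}(v_i^\top u_j)\,u_j^\top X\Bigr|\lessapprox\max_{j\in J}|u_j^\top X|.$$

*Proof.* We may write $X=\sum_iM^iGC_i$, where the $C_i$ are functions of the matrices $G^\top M^lG$. Let $D=\sum_j\epsilon_ju_ju_j^\top$ with independent uniform signs $\epsilon_j$. Replacing $G$ by $DG$ preserves its law and leaves the $C_i$ unchanged. Hence $DX$ has the law of $X$. Condition on $X$, apply Hoeffding's inequality to the signs, and take a union bound over the $nk$ sums. ∎

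**Lemma S5.** *Let $W$ be an $s\times s$ standard Wishart matrix with $m\ge2s+6$ degrees of freedom. For a unit vector $v$ and a real number $\alpha$,*
$$\operatorname{TV}(W+\alpha vv^\top,W)\le|\alpha|/\sqrt m .$$

*Proof.* The density of $W$ is proportional to $(\det W)^{(m-s-1)/2}e^{-\operatorname{tr}W/2}$, and it is $C^1$ when extended by zero. Its logarithmic derivative in the direction $vv^\top$ is $\tfrac12((m-s-1)v^\top W^{-1}v-1)$. Since $1/(v^\top W^{-1}v)\sim\chi^2_{m-s+1}$ [12, §3.2], this derivative has second moment $1/(2(m-s-3))$. Integrate along the shift. ∎

**Lemma S6.** *Fix $\rho\in(0,1)$ and a compact interval $J\subset(-1,1)$. There is a constant $C$ such that every polynomial $\Phi$ bounded by 1 on the unit disc satisfies*
$$\int_J-\log|\Phi(w)|\,dw\le-C\log|\Phi(\rho)|.$$

*Proof.* Factor $\Phi$ into a finite Blaschke product and a function that is zero-free in the open disc and bounded by 1. Harnack's inequality handles the zero-free factor. A Blaschke factor with zero $z$ contributes $\log|(1-\bar zw)/(w-z)|$. For $|z|$ near 1, this is comparable to $1-|z|$, uniformly for $w\in J\cup\{\rho\}$. For all other $z$, its integral over $J$ is bounded above and its value at $\rho$ is bounded below by a positive constant. ∎

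### S2.3 Proof of Theorem 1

#### S2.3.1 Upper bound

The bound on $S(X)$ follows from Lemma S2 and (S1). We claim that
$$\max_{j>k}|u_j^\top X|\lessapprox\sqrt\tau\,\varepsilon .\tag{S4}$$
If $\tau\ge1/(s^2g\log n)$, this is immediate from Lemma S2. Otherwise Lemma S3 gives $\Delta\le1/2$ whp. A column $x$ of $X$, represented by $p$, then satisfies
$$|u_j^\top x|\le|\xi_j|\sqrt\tau\,\|p\|_\nu\le|\xi_j|\sqrt{2\tau}\,\|p\|_G\le|\xi_j|\sqrt{2\tau(1-a)}\,|P_\perp x|,$$
and Lemma S2 again gives (S4).

By Lemma S4, $R(X)\lessapprox\sqrt\tau\,\varepsilon$. We have $\tau\le C\min\{1,\max_{j>k}K(\lambda_j,\lambda_j)\}$ and $|\nu|\le Cn\approx e^{2gh}$. Lemma S1 with $t=h$ therefore gives $\tau\varepsilon^2\lessapprox e^{-2gF(h)}$, which proves (a).

#### S2.3.2 The hard instances

For $t\ge0$ let $c=b-(b-a)/\cosh^2(t/2)$, and let $\psi$ be the increasing affine map of $[c,b]$ onto $[-1,1]$. Then
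$$\psi(a)=-\cosh t,\qquad \psi(1)=\cosh V(t),\qquad \eta_c=V(t).$$
For $d\in\{g,2g\}$, let $y_0,\dots,y_d$ be the zeros of $T_{d+1}\circ\psi$, where $T_{d+1}$ is the Chebyshev polynomial. Their Lagrange polynomials are
$$\ell_l(z)=\frac{T_{d+1}(\psi(z))}{(\psi(z)-\psi(y_l))\,T_{d+1}'(\psi(y_l))}.$$
We have $|T_{d+1}'|\le(d+1)^2$ on $[-1,1]$, and $|T'_{d+1}|\ge d+1$ at the zeros. Uniformly in $l$, it follows that
$$\max_{[c,b]}|\ell_l|\le d+1,\qquad|\ell_l(1)|\approx e^{dV(t)},\qquad \max_{[a,c]}|\ell_l|=|\ell_l(a)|\approx e^{dt}\quad(t>0).\tag{S5}$$
Moreover, $\ell_l(a)\ell_l(1)$ has sign $(-1)^d$ for every $l$.

In all instances, $\lambda_1=\dots=\lambda_k=1$, and $U$ has bounded coherence and equal first two rows. We take $u_n=(e_1-e_2)/\sqrt2$, which is orthogonal to $U$. The first two rows of $P_\perp X$ differ by $\sqrt2\,u_n^\top X$, so
$$R(X)\ge|u_n^\top X|/\sqrt2.\tag{S6}$$
The node $y_l$ will be assigned $m_l\approx n$ eigenvalues. Let $W_l=\sum\xi_j\xi_j^\top$, summed over their indices. Since $\mathbb E\|W_l/m_l-I\|_F^2=s(s+1)/m_l$, whp $W_l\succeq(m_l/2)I$ for all $l$.

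For (c), take $t=0$ and $d=g$, and divide the trailing eigenvalues as equally as possible among the nodes. Simultaneously for all $x\in\mathcal K_g$,
$$|U^\top x|\lessapprox|p(1)|\lessapprox e^{g\eta}\max_l|p(y_l)|\lessapprox e^{g\eta}n^{-1/2}|P_\perp x|.$$
Together with $R(x)\ge n^{-1/2}S(x)$, this proves (c).

#### S2.3.3 Lower bound for Rayleigh–Ritz

Take $0<t<h$ and $d=g$. Set $\lambda_n=a$, and divide the other trailing eigenvalues as equally as possible among the nodes. For the rectangular version, first replace $a=0$ by a small positive number and take $N=M^{1/2}$. This changes $F(h)$ arbitrarily little and keeps all $\omega_j$ bounded below.

Without the atom at $a$, the kernel of $\nu$ would be
$$K^0(y,z)=\sum_l\frac{\ell_l(y)\ell_l(z)}{\nu(\{y_l\})}.$$
With $w=\nu(\{a\})$, the rank-one update formula gives
$$K(y,z)=K^0(y,z)-\frac{wK^0(y,a)K^0(a,z)}{1+wK^0(a,a)}.$$
By (S5), $K^0(a,a)\approx e^{-2g(h-t)}\to0$. Thus $K(a,1)\sim K^0(a,1)$ and $K(1,1)\sim K^0(1,1)$. The terms of $K^0(a,1)$ all have the same sign, so
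$$\tau\lessapprox e^{-2g(h-t)},\qquad\varepsilon\approx e^{-g(V(t)-h)},\qquad|p_*(a)|\approx e^{-gF(t)}\gtrapprox\sqrt\tau\,\varepsilon.\tag{S7}$$

Let $A=U^\top G$. Consider a column $x$ of $X$, with Ritz value $\theta$ and polynomial $p$, and put $v=U^\top x=Ap(1)$. If $\deg q\le g$ and $Aq(1)=0$, the Galerkin condition reads
$$\sum_{j>k}(\theta-\lambda_j)\omega_j^2\,(\xi_j^\top p(\lambda_j))(\xi_j^\top q(\lambda_j))=0.$$
By Lemmas S2 and S3 and by (S7), both $1-\theta$ and $\Delta$ are polynomially small. Hence there is $\delta_0>0$ such that whp, for all such $q$,
$$|\langle p,q\rangle_\nu|\le n^{-\delta_0}\|p\|_\nu\|q\|_\nu .$$

Let $p^\circ=p_*A^+v$ and $q=p-p^\circ$, so that $Aq(1)=0$. The reproducing property gives $\langle p^\circ,q\rangle_\nu=\varepsilon^2(A^+v)^\top q(1)=0$. Therefore $\|q\|_\nu^2=\langle p,q\rangle_\nu$, and
$$\|q\|_\nu\le2n^{-\delta_0}\|p^\circ\|_\nu\le2n^{-\delta_0}\varepsilon\|A^+\|\lessapprox n^{-\delta_0}\varepsilon .$$
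Evaluating at $a$, for each of the $k$ columns, gives
$$\bigl|u_n^\top X-\omega_np_*(a)\,\xi_n^\top A^+U^\top X\bigr|\lessapprox n^{-\delta_0}\sqrt\tau\,\varepsilon.$$

The singular values of $U^\top X$ tend to 1. Given $A$, the vector $(A^+)^\top\xi_n$ is Gaussian with covariance $(AA^\top)^{-1}\succeq\|A\|^{-2}I$, so its norm is $\gtrapprox1$. By (S7),
$$|u_n^\top X|\gtrapprox e^{-gF(t)}.\tag{S8}$$
Choosing $t$ close to $h$ and applying (S6) proves (b). ∎

### S2.4 Proof of Theorem 2

Fix $0<t<h/2$, or $0<t<h$ if $s=1$. Use the nodes of Section S2.3.2 with $d=2g$, and let $u_n$ have an eigenvalue $\mu\in[a,b]$ to be chosen. The multiplicities $m_l$ sum to $n-2$. For $s\ge2$, take them as equal as possible. For $s=1$, let $m_1,\dots,m_{2g}$ be independent and uniform on $\{n_0+1,\dots,2n_0\}$, where $n_0=\lfloor n/(8g)\rfloor$, and let $m_0$ be the remainder.

**Step 1: the method cannot detect $\mu$.** For every polynomial $f$ of degree at most $2g$, interpolation gives
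$$G^\top f(M)G=f(1)\xi_1\xi_1^\top+\sum_lf(y_l)\widetilde W_l,\qquad \widetilde W_l=W_l+\ell_l(\mu)\xi_n\xi_n^\top.$$
The method's polynomial $p$ is therefore a randomized function of $(\xi_1,\widetilde W)$. Let $\bar p$ be the same function applied to $(\xi_1,W)$. Then $\bar p$ is independent of $\xi_n$ and does not depend on $\mu$. We claim that
$$\sup_{\mu\in[a,b]}\operatorname{TV}\bigl((p,\xi_n),(\bar p,\xi_n)\bigr)\to0.\tag{S9}$$

For $s\ge2$, condition on $\xi_n$ and apply Lemma S5 to each $W_l$. By (S5), the distance is $\lessapprox e^{2gt}/\sqrt n\approx e^{-g(h-2t)}$.

For $s=1$, condition on $\xi_n$, where we may assume $\xi_n^2\le\log n$. Put $\alpha_l=\ell_l(\mu)\xi_n^2$, so that $\sum_l\alpha_l=\xi_n^2$. Let $d_l=\lfloor\alpha_l\rfloor$ for $l\ge1$, and let $d_0=-\sum_{l\ge1}d_l$. Then $|d_l|\lessapprox n^{t/h}$ and $|\alpha_l-d_l|\le2g+\log n$. Splitting off an independent $\chi^2_{|d_l|}$ summand and applying Lemma S5 gives
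$$\operatorname{TV}\bigl(\chi^2_{m_l}+\alpha_l,\ \chi^2_{m_l+d_l}\bigr)\le\frac{|\alpha_l-d_l|+\sqrt{2|d_l|}}{\sqrt{m_l-|d_l|}}.$$
These bounds sum to $o(1)$. The laws of $(m_l+d_l)_l$ and $(m_l)_l$ differ by at most $\sum_{l\ge1}|d_l|/n_0=o(1)$. This proves (S9).

**Step 2: adaptivity makes $\bar p$ nearly extremal.** For $\mu=b$, the matrix belongs to $\mathcal M(c,b)$. Adaptivity holds along every sequence, hence uniformly in the multiplicities. It gives
$$\sum_lp(y_l)^\top W_lp(y_l)\lessapprox ne^{-2gV(t)},\qquad|\xi_1^\top p(1)|\to1.$$
By (S5) and the lower bound on the $W_l$, we get $\max_{[c,b]}|p|\lessapprox e^{-gV(t)}$ and $|p(1)|\gtrapprox1$. By (S9), the same holds for $\bar p$.

**Step 3: such a polynomial is large near $a$.** Put $f=\bar p^\top\bar p(1)/|\bar p(1)|$ and $B=\max_{[c,b]}|f|$. The polynomial
$$\Phi(w)=B^{-1}w^gf\bigl(\psi^{-1}((w+w^{-1})/2)\bigr)$$
is bounded by 1 on the unit circle, and hence on the disc. At $\rho=e^{-V(t)}$, Step 2 gives $-\log|\Phi(\rho)|=o_P(g)$. Also, $|\Phi(\rho)|\le1$ gives $B\gtrapprox e^{-gV(t)}$.

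Fix $0<\delta_1<t$. Independently of everything else, draw $w$ uniformly from $[-e^{-(t-\delta_1)},-e^{-t}]$, and set $\mu=\psi^{-1}((w+w^{-1})/2)\in[a,c)$. Lemma S6 and Markov's inequality give $-\log|\Phi(w)|=o_P(g)$. Consequently
$$|\bar p(\mu)|\ge|f(\mu)|=B|w|^{-g}|\Phi(w)|\gtrapprox e^{-g(F(t)+\delta_1)}.$$
By independence, $|\xi_n^\top\bar p(\mu)|$ obeys the same bound. By (S9), so does $|\xi_n^\top p(\mu)|=|u_n^\top x|$.

Take $t$ close to its upper limit and $\delta_1$ small. By (S6), the bound in the theorem holds whp over the random multiplicities and $\mu$. By averaging, it holds whp for some deterministic sequence of them. ∎

### S2.5 Proof of Theorem 3

Algorithm 2 is invariant under increasing affine transformations of $M$. The transformation that fixes $b$ and sends $\lambda_1$ to 1 keeps the trailing eigenvalues in $[a,b]$. We may therefore assume $\lambda_1=1$. Polynomials in this section are scalar.

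**Step 1: the objectives estimate deterministic norms.** The singular values of an $s\times d$ standard Gaussian matrix, with $s\ge d$, lie within $\sqrt d+y$ of $\sqrt s$ with probability at least $1-2e^{-y^2/2}$ [3]. Apply this to the $2n$ subspaces $\{q(M)e_i\}$ and $\{q(M)P_\perp e_i\}$, where $\deg q\le g+r$. Whp, every vector $v$ in any of them satisfies
$$\tfrac12\sqrt s\,|v|\le|G^\top v|\le2\sqrt s\,|v|.\tag{S10}$$
In particular, $\Psi_\infty(q)\approx\|q(M)\|_{2,\infty}$ uniformly in $q$.

Next, let $B_1,\dots,B_d$ be a Frobenius-orthonormal basis of $\{f(M):\deg f\le2(g+r)\}$. The vectors $z_i=(e_{2i-1}^\top G^\top B_lGe_{2i})_{l\le d}$ are iid and isotropic, with $\mathbb E|z_i|^4\le9d^2$. Since $d^2/s\to0$, their empirical second-moment matrix differs from $I$ by $o_P(1)$ in Frobenius norm. Hence $\Psi_4(q)\approx(\operatorname{tr}q(M)^4)^{1/4}$ uniformly in $q$.

Depending on the version, define
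$$\mathsf N(p)=\|p(M)P_\perp\|_{2,\infty}\qquad\text{or}\qquad\mathsf N(p)=\Bigl(\sum_{j>1}p(\lambda_j)^4\Bigr)^{1/4}.$$
Both norms are monotone in the numbers $|p(\lambda_j)|$. Since $\theta\to1$ and $r=o(\log n)$, we have $|\theta-\lambda_j|^r\approx1$ uniformly for $j>1$. Thus, uniformly in $p$,
$$\mathsf N(p)\lessapprox\Psi(q)\lessapprox\mathsf N(p)+(1-\theta)^r|p(1)|.\tag{S11}$$

**Step 2: the selected polynomial is nearly optimal.** Let $\mathsf N_*=\min\{\mathsf N(p):p(1)=1\}$, attained at $p_\dagger$. The Chebyshev polynomial gives $\mathsf N_*\le2e^{-g\eta}$ in the first version and $\mathsf N_*\le2n^{1/4}e^{-g\eta}$ in the second. Correspondingly, $\|p\|_\nu\le Cn^{1/2}\mathsf N(p)$ and $\|p\|_\nu\le Cn^{1/4}\mathsf N(p)$. In both versions, $\mathsf N_*\ge\varepsilon/(C\sqrt n)$, and
$$\mathsf N(p)\lessapprox\mathsf N_*\quad\Longrightarrow\quad\|p\|_\nu\lessapprox e^{-g(\eta-h)}.\tag{S12}$$

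The zeros of $P_i$ lie in $[a,b]$, so whp
$$0\le P_i(1)-P_i(\theta)\le\frac{g(1-\theta)}{1-b}P_i(1).$$
By Cauchy–Schwarz and Lemma S2, uniformly in $p$,
$$|p(1)-p(\theta)|\le Cg(1-\theta)\varepsilon^{-1}\|p\|_\nu\lessapprox\varepsilon\|p\|_\nu.\tag{S13}$$
In particular, $p_\dagger(\theta)\to1$. Lemma S2 and (S1) also give $(1-\theta)^r\le\varepsilon^r\le\varepsilon/n\le\mathsf N_*$ whp.

Compare the selected polynomial $\hat p$ with the feasible polynomial $p_\dagger/p_\dagger(\theta)$. By (S11), $\mathsf N(\hat p)\lessapprox\mathsf N_*$. Then (S12) and (S13) give $\hat p(1)\to1$.

**Step 3: error of the output.** We have $|u_1^\top\hat p(M)Ge_1|\gtrapprox1$. By (S10), uniformly in $i$,
$$|e_i^\top P_\perp x|\lessapprox|\hat p(M)P_\perp e_i|.$$
Summing squares and using (S12) gives $S(x)\lessapprox e^{-g(\eta-h)}$. The algorithm does not use $a$, so this argument applies with any $c\in[a,b)$ in place of $a$. This proves adaptivity.

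For $\Psi_\infty$, the last display gives $R(x)\lessapprox\mathsf N_*\le2e^{-g\eta}$. For $\Psi_4$, it gives $R(x)\lessapprox\max_{j>1}|\hat p(\lambda_j)|$, which we now bound.

**Step 4: change of measure.** Consider the quadratic forms $Q_w(p)=\sum_{j>1}w_jp(\lambda_j)^2$ with $w\ge0$ and $|w|\le1$. They form a compact convex set, and $\max_wQ_w(p)=\mathsf N(p)^2$.

Let $w^*$ maximize $\det Q_w$. First-order optimality gives $\operatorname{tr}(Q_{w^*}^{-1}Q_w)\le g+1$, so $Q_w\preceq(g+1)Q_{w^*}$ for all $w$. The measure $\nu'=\sum_{j>1}w_j^*\delta_{\lambda_j}$ therefore satisfies
$$\|p\|_{\nu'}^2\le\mathsf N(p)^2\le(g+1)\|p\|_{\nu'}^2,\qquad|\nu'|\le\sqrt n\approx e^{2g(h/2)}.$$
Its kernel $K'$ satisfies $K'(\lambda_j,\lambda_j)\le g+1$ and $\mathsf N_*^2\le(g+1)/K'(1,1)$. Lemma S1 with $t=h/2$ gives
$$\max_{j>1}\hat p(\lambda_j)^2\le\max_{j>1}K'(\lambda_j,\lambda_j)\,\mathsf N(\hat p)^2\lessapprox\max_{j>1}\frac{K'(\lambda_j,\lambda_j)}{K'(1,1)}\lessapprox e^{-2gF(h/2)}.\qquad∎$$

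## S3 Proof for Section 3

Take $[a,b]=[-\zeta,\zeta]$, so that $\cosh\eta=1/\zeta$ and $\log(1/\zeta)<\eta$. The solution $h_*$ of $F(h)=h$ satisfies $2\cosh h_*-2=\gamma$. Thus $h_*<\log(1/\zeta)$ is equivalent to $\gamma<(1-\zeta)^2/\zeta$, that is, to $\zeta<1/2$. The interval in Corollary 2 corresponds to $h_*<h<\log(1/\zeta)$.

For RSVD with $s=\lceil C\log n\rceil$ and bounded coherence, Theorem 2 of [17] gives
$$d_{2,\infty}\lessapprox\zeta^g+\sqrt n\,\zeta^{2g}+n\zeta^{3g}.$$
This is polynomially smaller than $n^{-1/2}$, so whp all signs are correct up to a global flip.

For Algorithm 1, use the instance of Section S2.3.3 with $h_*<t<h$. Take $U=u$ to be a sign vector, scaled by $n^{-1/2}$, whose first two entries agree. Since $F(t)<h$, (S8) shows that $|x_1-x_2|$ is polynomially larger than $n^{-1/2}$.

For $1<j<n$, the lower bound on the $W_l$ gives $|u_j^\top x|\lessapprox n^{-1/2}$ uniformly. Apply Lemma S4 to the vector $(e_1+e_2)/\sqrt2$, which is orthogonal to $u_n$, with $J=\{2,\dots,n-1\}$. Including the contribution of $u$, we obtain $|x_1+x_2|\lessapprox n^{-1/2}$. Hence $x_1$ and $x_2$ have opposite signs whp, although indices 1 and 2 belong to the same community. ∎

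## References

1. V. Charisopoulos, A. Benson and A. Damle. Entrywise convergence of iterative methods for eigenproblems. NeurIPS, 2020.
2. A. Cohen, M. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 2013.
3. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
4. P. Drineas, I. Ipsen, E.-M. Kontopoulou and M. Magdon-Ismail. Structural convergence results for approximation of dominant subspaces from block Krylov spaces. arXiv:1609.00671.
5. M. Hardt and A. Roth. Beyond worst-case analysis in private singular vector computation. STOC, 2013.
6. Z. Jia. Refined iterative algorithms based on Arnoldi's process for large unsymmetric eigenproblems. *Linear Algebra Appl.*, 1997.
7. W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.
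8. J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.
9. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
10. R.-C. Li. Sharpness in rates of convergence for the symmetric Lanczos method. *Math. Comp.*, 2010.
11. Y. Li, H. Nguyen and D. Woodruff. On sketching matrix norms and the top singular vector. SODA, 2014.
12. R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
13. C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NeurIPS, 2015.
14. Y. Saad. On the rates of convergence of the Lanczos and the block-Lanczos methods. *SIAM J. Numer. Anal.*, 1980.
15. B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1*. AMS, 2005.
16. J. Tropp. Randomized block Krylov methods for approximating extreme eigenvalues. arXiv:2110.00649.
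17. Y. Zhang and M. Tang. Perturbation analysis of randomized SVD and its applications to statistics. arXiv:2203.10262.
18. M. Zhao. Element-wise convergence behavior of subspace iteration. arXiv:2609.21540.
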